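# DIMENSION-FREE SOLUTIONS TO THE HIGHER ORDER MINIMUM VARIANCE PROBLEM ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the covariance $\Sigma$ of a distribution on a lattice must be if the distribution is to have a prescribed mean and exactly the moments of a Gaussian through order $d$, as normal moment closure assumes. Let $\Delta(\Sigma)$ be the least normalized determinant of $\Sigma$ on a sublattice of the dual lattice. We show that $\Delta(\Sigma)\ge Cd$ suffices for every mean, where $C$ is independent of the order, the lattice, and the dimension. If every mean is to be attained, then $\Delta(\Sigma)\ge 1/(2\pi e)$ is necessary, and on the integer lattice the linear dependence on $d$ cannot be improved. Under the sufficient condition, any distribution with $d$ moments can be moved onto the lattice by adding $\Sigma$ to its covariance and changing no other cumulant of order at most $d$. The proof starts from the strongly log-concave lattice lift of Letwin, Reis, and Rothvoss. It removes the non-Gaussian cumulants of that lift using diffusions in tandem and unbiased cumulant estimators.

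**Key words.** covariance, moment closure, truncated moment problem, lattices, cumulants

**AMS subject classifications.** 44A60, 11H31, 60E05, 65D32

## 1. Introduction.

This paper studies the following problem.

**The minimum variance problem of order $d$ (MVP$_d$).** *Let $\Omega$ be a lattice of full rank in $\mathbb R^n$ and let $d\ge2$. Call a positive definite matrix $\Sigma$ $d$-admissible if, for every $\bar x\in\mathbb R^n$, some distribution on $\Omega$ has mean $\bar x$, covariance $\Sigma$, and vanishing cumulants of orders $3,\dots,d$. Describe the $d$-admissible matrices, and minimize a given norm $\rho(\Sigma)$ over them.*

A reaction network lives on a lattice, but a moment closure assigns it higher moments without regard to that lattice. The normal closure [21] assigns the moments of a Gaussian. Closed moment equations are known to produce impossible moments in some regimes [18]. MVP$_d$ asks when the moments assumed by the normal closure belong to an actual lattice distribution. We allow every mean because the mean moves during a simulation.

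Strang [19] raised the question of which higher moments are compatible with given lower moments on a discrete state space, and treated the covariance. He showed that Delaunay tent functions minimize its trace, and that on $\mathbb Z^n$ a product distribution minimizes every unitarily invariant norm. In one dimension there are exact criteria at all orders, on the nonnegative integers [10] and on $\mathbb Z$ [11]. In high dimension the exact problem already involves, at $d=2$, the intricate cone of quadratics that are nonnegative on a lattice [6].

Approximate criteria come from the geometry of numbers. Dadush and Regev [5] proposed that determinants on sublattices of the dual lattice control Gaussian smoothing, and Regev and Stephens-Davidowitz [17] proved this up to logarithmic factors. The work closest to ours is that of Letwin, Reis, and Rothvoss [13]. From a determinant condition, with no loss in the dimension, they construct a strongly log-concave measure that is uniform modulo the lattice. Together with the Strang–Fix conditions [20], their theorem settles MVP$_d$ up to a constant for $d\le3$. The argument stops at $d=4$, because the rounding noise has a fourth cumulant that must be canceled. One could instead sample the Gaussian density on the lattice and apply Poisson summation. That method needs a variance above the smoothing threshold [14], which is of order $\log n$ even for $\mathbb Z^n$.

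We prove a criterion at every order with no dependence on the dimension (Theorem 2.1). For fixed $d$ it is necessary and sufficient up to a constant factor, and its dependence on $d$ is optimal on $\mathbb Z^n$. It places the moment problem on a lattice within a fixed covariance of the moment problem on $\mathbb R^n$ (Corollary 2.2). Section 3 solves MVP$_d$ within a factor $O(d)$ for all unitarily invariant norms at once. It also treats small nonzero cumulants, and state spaces whose boundary is far enough from the mean.

## 2. Results.

Let $\Omega^*=\{w:\langle w,v\rangle\in\mathbb Z\text{ for all }v\in\Omega\}$ be the dual lattice, and set

$$\Delta(\Sigma)=\inf_W\ \det(W^T\Sigma W)^{1/k}. \tag{2.1}$$

The infimum is over $1\le k\le n$ and all $n\times k$ matrices $W$ with linearly independent columns in $\Omega^*$. Throughout, $G$ is a standard Gaussian vector.

The *moment polynomial* of a random vector $X$ with $d$ finite moments is the series $\mathbb E e^{\langle z,X\rangle}$ truncated after degree $d$. For $S\subseteq\mathbb R^n$, let $\mathcal M(S)$ be the convex hull of the moment polynomials of the points of $S$. An integrable random element of a finite-dimensional convex set has its mean in that set. Hence $\mathcal M(S)$ consists exactly of the moment polynomials of distributions on $S$, and it is closed under integrable mixtures.

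We call $X$ *representable* if its moment polynomial lies in $\mathcal M(\Omega)$. Thus $\Sigma$ is $d$-admissible when $\bar x+\Sigma^{1/2}G$ is representable for every $\bar x$.

**THEOREM 2.1 (admissible covariances).** *There is a universal constant $C$ such that the following hold for every full rank lattice $\Omega\subset\mathbb R^n$, every $d\ge2$, and every positive definite $\Sigma$.*

(i) *If $\Delta(\Sigma)\ge Cd$, then $\Sigma$ is $d$-admissible.*

(ii) *If $\Sigma$ is $d$-admissible, then*

$$\Delta(\Sigma)\ge\frac1{2\pi e}\qquad\text{and}\qquad w^T\Sigma w\ge\frac{\lfloor d/2\rfloor}{2\pi^2e}\quad\text{for all }w\in\Omega^*\setminus\{0\}.$$

*Proof of* (ii). Fix $W$ as in (2.1) and put $S=W^T\Sigma W$. Given $y\in\mathbb R^k$, choose $\bar x$ with $W^T\bar x=y$, and choose $X\in\Omega$ with mean $\bar x$ and covariance $\Sigma$. Then $W^TX\in\mathbb Z^k$ and $\mathbb E|S^{-1/2}(W^TX-y)|^2=k$. So the integer translates of the ellipsoid $\{|S^{-1/2}x|^2\le k\}$ cover $\mathbb R^k$, and its volume is at least one. That volume is at most $(2\pi e)^{k/2}\det(S)^{1/2}$, which gives the first bound.

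For the second, let $j=\lfloor d/2\rfloor$, choose $\bar x$ with $\langle w,\bar x\rangle=1/2$, and let $X\in\Omega$ have the moments of $N(\bar x,\Sigma)$ through order $d$. The variable $t=2\pi\langle w,X-\bar x\rangle$ satisfies $\cos t=-1$. The centered Gaussian $t'$ with the same variance satisfies $\mathbb E\cos t'>0$. If $P$ is the Taylor polynomial of the cosine of degree $2j-2$, then

$$0\le(-1)^j(\cos x-P(x))\le x^{2j}/(2j)!$$

for all real $x$. Since $t$ and $t'$ share their moments through order $2j$,

$$1\le|\mathbb E\cos t-\mathbb E\cos t'|\le(2\pi^2w^T\Sigma w)^j/j!.$$

Now use $j!\ge(j/e)^j$. ∎

Part (i) is proved in section 2.1. It applies to more than Gaussian moments.

**COROLLARY 2.2 (arbitrary cumulants).** *Suppose $\Delta(\Sigma)\ge Cd$, and let $Z$ be any random vector in $\mathbb R^n$ with $d$ finite moments. Then some distribution on $\Omega$ has covariance $\operatorname{Cov}(Z)+\Sigma$ and the same mean and cumulants of orders $3,\dots,d$ as $Z$. Moreover, if a polynomial $P$ of degree at most $d$ is nonnegative on $\Omega$, then $\mathbb EP(x+\Sigma^{1/2}G)\ge0$ for every $x\in\mathbb R^n$.*

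*Proof.* Take $G$ independent of $Z$. Then $Z+\Sigma^{1/2}G$ is a mixture of representable vectors, so it is representable. For the last claim, integrate $P$ against a lattice distribution representing $x+\Sigma^{1/2}G$. ∎

### 2.1. Results for lattices with a log-concave lift.

**Lift.** *A lift of $\Omega$ is a probability measure whose image in $\mathbb R^n/\Omega$ is uniform and whose density has the form $e^{-|x|^2/2-\psi(x)}$, with $\psi$ convex and possibly taking the value $+\infty$.*

We quote the following theorem, stated here after a dilation. It is our only input from the geometry of numbers in this section.

**THEOREM 2.3 (Letwin, Reis, and Rothvoss [13, Theorem 1.1]).** *There is a universal constant $C_0$ such that $\Omega$ has a lift whenever, for every $k$, all rank $k$ sublattices of $\Omega^*$ have determinant at least $C_0^k$.*

We will prove the following.

**THEOREM 2.4 (from a lift to Gaussian moments).** *If $\Omega$ has a lift and $d\ge2$, then $39d\,I$ is $d$-admissible.*

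This implies Theorem 2.1(i) with $C=39C_0^2$. Indeed, the map $\sqrt{39d}\,\Sigma^{-1/2}$ turns the covariance $\Sigma$ into $39d\,I$. The rank $k$ sublattices of the new dual lattice have determinant at least $(\Delta(\Sigma)/39d)^{k/2}$.

Let $\nu$ be the convolution of a lift with $N(0,I)$, and write its smooth density as $e^{-V}$. The matrix $I-\nabla^2V$ is the conditional covariance of the first summand given the sum. By the Brascamp–Lieb inequality [2] this covariance is at most $I/2$. Therefore

$$\tfrac12I\preceq\nabla^2V\preceq I. \tag{2.2}$$

Let $Y_1,Y_2,\dots$ be independent samples from $\nu$.

The proof has three steps. First, adding $d+1$ independent samples makes any vector representable. Second, a Gaussian of variance $O(d)$ is a mixture of very small perturbations of a sum of $2d+1$ samples. These perturbations depend on all the samples, so the first step does not yet apply. Third, at the cost of one extra standard Gaussian, each perturbation can be moved onto only $d$ of the samples without changing any moment through order $d$. This frees the other $d+1$.

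The first step is the Strang–Fix argument [20].

**LEMMA 2.5 (rounding).** *If $Z$ has $d$ finite moments and is independent of the samples, then $Z+Y_1+\dots+Y_{d+1}$ is representable.*

*Proof.* By mixing we may assume that $Z=x$ is constant. The characteristic function of $\nu$ is a Schwartz function vanishing on $2\pi\Omega^*\setminus\{0\}$. Let $g$ be the density of $Y_1+\dots+Y_{d+1}$. Its Fourier transform vanishes at those points together with all derivatives of order at most $d$. For every polynomial $P$ of degree at most $d$, Poisson summation gives

$$\det(\Omega)\sum_{v\in\Omega}P(v)g(v-x)=\int P(y)g(y-x)\,dy.$$

So $\det(\Omega)g(v-x)$ is the required distribution. ∎

The second step uses an output theorem of the kind proved for queues by Burke [3] and for Brownian queues in tandem by O'Connell and Yor [16].

**LEMMA 2.6 (diffusions in tandem).** *Let $N\ge1$, $T>0$, and $Y=(Y_1,\dots,Y_N)$. There are a random path $B$ independent of $Y$ and a map $\Psi(y,B)$, smooth in $y$, such that*

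$$Y_1+\dots+Y_N+\Psi(Y,B)\sim N(0,\tfrac T2I).$$

*For every $B$, the Lipschitz constant of $\Psi(\cdot,B)$ is at most $9^Ne^{-T/4}$.*

*Proof.* Let $B=B_0$ be a Brownian motion with covariance $2tI$. For $a=1,\dots,N$ and $0\le t\le T$, define

$$X_a(t)=y_a-\int_0^t\nabla V(X_a(s))\,ds+B_{a-1}(t),\qquad B_a(t)=B_{a-1}(t)-2(X_a(t)-y_a).$$

Set $\Psi(y,B)=\frac12B_0(T)-\sum_aX_a(T)$. Then $\sum_ay_a+\Psi(y,B)=\frac12B_N(T)$.

Take $y=Y$, and suppose inductively that $B_{a-1}$ has the law of $B_0$. It is independent of $Y_a$, so $X_a$ is a stationary Langevin diffusion, and is therefore reversible. The functional $X\mapsto X(t)-X(0)+\int_0^t\nabla V(X(s))\,ds$ sends $X_a$ to $B_{a-1}$. It sends the reversed path $X_a(T-\cdot)$ to $B_a(T)-B_a(T-\cdot)$. Hence $B_a$ also has the law of $B_0$. The case $a=N$ gives the first claim.

Now fix $B_0$. Let $\xi_a$ and $\beta_a$ be the derivatives of $X_a$ and $B_a$ with respect to $y$ in a direction $h$. With $H_a=\nabla^2V(X_a)$,

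$$\dot\xi_a=-H_a\xi_a+\dot\beta_{a-1},\qquad\dot\beta_a=2H_a\xi_a-\dot\beta_{a-1},\qquad\beta_0=0.$$

By (2.2), for almost every $t$,

$$\frac d{dt}|\xi_a|\le-\frac12|\xi_a|+2\sum_{c<a}|\xi_c|.$$

Thus $E=\sum_a9^{-a}|\xi_a|$ satisfies $\dot E\le-E/2+2E/8=-E/4$. Since $E(0)\le|h|$, we obtain $\sum_a|\xi_a(T)|\le9^Ne^{-T/4}|h|$. ∎

The third step needs tensor norms that do not grow with the dimension. A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Let $|K|_\flat$ be the largest operator norm of a flattening of $K$. If $K$ is symmetric of order $a+b$, let $|K|_{a,b}$ be the norm of the flattening with $a$ row indices.

**LEMMA 2.7 (small cumulants on $\mathbb R^n$).** *Let $K_k$ be a real symmetric tensor of order $k$ for $1\le k\le d$. If $\sum_{k=2}^dd^{3k/2}|K_k|_\flat\le1/8$, then*

$$\exp\Big(\frac{|z|^2}2+\sum_{k=1}^d\langle K_k,z^{\otimes k}\rangle\Big),$$

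*truncated after degree $d$, belongs to $\mathcal M(\mathbb R^n)$.*

The proof is in Appendix A.

**Field.** *A field on a Euclidean space is a polynomial*

$$A(y;\zeta)=\sum_{k=1}^d\langle A_k(y),\zeta^{\otimes k}\rangle$$

*in $\zeta\in\mathbb R^n$ whose coefficients are real or complex symmetric tensors, continuously differentiable in $y$, with*

$$\|A\|=\sum_{k=1}^d\Big(\ell(A_k)+\sum_{a=1}^{k-1}\binom ka\sup_y|A_k(y)|_{a,k-a}\Big)<\infty. \tag{2.3}$$

*Here $\ell(A_k)$ is the supremum of the operator norm of the Jacobian of $A_k$, viewed as a matrix with $n^k$ rows.*

Products, exponentials, and logarithms are taken modulo terms of degree above $d$ in $\zeta$, so they are finite algebraic expressions. The seminorm (2.3) does not increase when we take real parts, compose with an orthogonal projection, or average out independent variables.

**LEMMA 2.8 (conditional averaging).** *Let $y$ have a smooth density $e^{-U}$ with $\frac12I\preceq\nabla^2U\preceq I$, and let $s$ be an orthogonal projection of $y$. If $A$ is a field with $\|A\|\le1/20$, then $\log\mathbb E[e^A\mid s]$ is a field in $s$ of norm at most $1$.*

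The proof is in Appendix B.

Let $\varphi(z)=\mathbb Ee^{\langle z,Y_1\rangle}$. Write $\mathbb E_z$ for expectation when the samples are independent with the tilted law $e^{\langle z,y\rangle}\nu(dy)/\varphi(z)$. Write $\equiv$ for equality of Taylor series modulo terms of degree above $d$ in $z$ or in $\zeta$.

**LEMMA 2.9 (moving a perturbation onto $d$ samples).** *Let $d\ge2$ and $\theta=42^d$. Let $A$ be a real field in $2d+1$ samples with $\|A\|\le1/(16\theta^3)$. Then there is a real field $A'$ in $d$ samples such that $\|A'\|\le1/8$ and $\mathbb E_ze^{A'}\equiv\mathbb E_ze^A$.*

*Proof.* We first solve the linear problem. Let $F$ be a field in $J\ge d$ samples. Its Hoeffding decomposition [9] is $F=\sum_SF_S$, where $S$ ranges over subsets of $\{1,\dots,J\}$ and

$$F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid Y_a,\ a\in S'].$$

We have $\|F_S\|\le2^{|S|}\|F\|$. Since $F_S$ has mean zero in each of its variables,

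$$\mathbb E_zF_S=\mathbb E\Big[F_S\prod_{a\in S}\Big(\frac{e^{\langle z,Y_a\rangle}}{\varphi(z)}-1\Big)\Big]=O(|z|^{|S|}).$$

Define $\mathcal RF$ by summing the terms with $|S|\le d$, after renaming the variables of each as $y_1,\dots,y_{|S|}$. This is a field in $d$ samples, and

$$\mathbb E_z\mathcal RF\equiv\mathbb E_zF,\qquad\|\mathcal RF\|\le(2eJ/d)^d\|F\|. \tag{2.4}$$

Next we express the nonlinear terms as expectations of fields. Let $F$ be a real field in $N$ samples, where $d\le N\le3d$. Expand

$$\log\mathbb E_ze^{\lambda F}=\sum_{j=1}^d\lambda^jc_j(z;\zeta),$$

so that $c_1=\mathbb E_zF$. Fix $2\le j\le d$. Take $j$ independent replicas $Y^{(1)},\dots,Y^{(j)}$ of the block of $N$ samples, and put

$$\widetilde F=\sum_{l=1}^j\omega^lF(Y^{(l)};\zeta),\qquad\omega=e^{2\pi i/j}.$$

By independence, $\log\mathbb E_ze^{\lambda\widetilde F}=jc_j\lambda^j+O(\lambda^{j+1})$. Hence $\mathbb E_z\widetilde F^j=j\,j!\,c_j$, which is Good's formula for cumulants [7].

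Let $s$ be the orthogonal projection of $(Y^{(1)},\dots,Y^{(j)})$ onto the subspace where all replicas are equal. The tilt is a function of $s$, so the conditional law given $s$ does not depend on $z$. Since $c_j$ is real,

$$D_j=\frac1{j\,j!}\operatorname{Re}\mathbb E[\widetilde F^j\mid s]\qquad\text{satisfies}\qquad\mathbb E_zD_j=c_j.$$

A cyclic shift of the replicas preserves the conditional law and multiplies $\widetilde F$ by a primitive $j$th root of unity. Hence $\mathbb E[\widetilde F^i\mid s]=0$ for $0<i<j$. It follows that $\mathbb E[\widetilde F^j\mid s]/j!$ is the coefficient of $\lambda^j$ in the polynomial $\log\mathbb E[e^{\lambda\widetilde F}\mid s]$. By (2.2) and Lemma 2.8, this polynomial has norm at most one whenever $20j|\lambda|\,\|F\|\le1$. Cauchy's formula gives

$$\|D_j\|\le(20j\|F\|)^j.$$

View $D_j$ as a field in $jN$ samples and define $\mathcal N(F)=\sum_{j=2}^d\mathcal RD_j$. Then

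$$\log\mathbb E_ze^F\equiv\mathbb E_zF+\mathbb E_z\mathcal N(F). \tag{2.5}$$

For $2\le j\le d$ we have $2ejN/d\le17j\le6^j$ and $20j\le7^d$. So (2.4) gives

$$\|\mathcal N(F)\|\le\sum_{j\ge2}(\theta\|F\|)^j\le2\theta^2\|F\|^2\qquad\text{if }\theta\|F\|\le\tfrac12. \tag{2.6}$$

Because $F$ has no constant term in $\zeta$, the degree $k$ coefficient of $\mathcal N(F)$ depends only on the coefficients of $F$ of degree below $k$.

Finally, put $A^\circ=\mathcal RA+\mathcal N(A)$. By (2.4) and (2.6), $\|A^\circ\|\le1/(8\theta^2)$. Among real fields in $d$ samples, the map $F\mapsto A^\circ-\mathcal N(F)$ therefore preserves the ball $\|F\|\le1/(4\theta^2)$. Iterate it from zero. Each iteration fixes one more degree in $\zeta$, so after $d$ iterations we reach a field $A'$ in the ball with $A'+\mathcal N(A')=A^\circ$. By (2.4) and (2.5),

$$\log\mathbb E_ze^{A'}\equiv\mathbb E_zA^\circ\equiv\log\mathbb E_ze^A.\qquad∎$$

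*Proof of Theorem 2.4.* Apply Lemma 2.6 with $N=2d+1$ and $T=76d$. With $G$ independent of $(Y,B)$,

$$X=G+Y_1+\dots+Y_{2d+1}+\Psi(Y,B)\sim N(0,(38d+1)I).$$

Fix $B$. Let $r=d^{3/2}$ and $A(y;\zeta)=r\langle\zeta,\Psi(y,B)\rangle$. For $d\ge2$,

$$16\theta^3\|A\|\le144\,d^{3/2}\big(81\cdot42^3e^{-19}\big)^d\le144\,d^{3/2}e^{-3.3d}<1.$$

Lemma 2.9 therefore provides a field $A'$.

For each $y\in(\mathbb R^n)^d$, the tensors $K_k=A'_k(y)/r^k$ satisfy the hypothesis of Lemma 2.7. So the truncation of

$$\exp\Big(\frac{|z|^2}2+\langle z,y_1+\dots+y_d\rangle+A'(y;z/r)\Big)$$

lies in $\mathcal M(\mathbb R^n)$. Its coefficients grow at most polynomially in $y$. Its average over $\nu^{\otimes d}$ is thus the moment polynomial of some random vector $Z_B$. Through degree $d$, that average equals

$$e^{|z|^2/2}\varphi(z)^d\,\mathbb E_ze^{A'(\cdot\,;z/r)}=e^{|z|^2/2}\varphi(z)^d\,\mathbb E_ze^{\langle z,\Psi(\cdot,B)\rangle}.$$

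Multiplying by $\varphi(z)^{d+1}$ gives $\mathbb E[e^{\langle z,X\rangle}\mid B]$. So, given $B$, the vector $X$ has the same moments through order $d$ as the sum of $Z_B$ and $d+1$ independent samples from $\nu$.

Let $Z\sim N(\bar x,(d-1)I)$ be independent of everything else. By Lemma 2.5, the conditional law of $X+Z$ given $B$ is representable. Averaging over $B$ shows that $N(\bar x,39d\,I)$ is representable. ∎

## 3. Special cases.

### 3.1. Integer and unimodular lattices.

Let $\Omega=\mathbb Z^n$ and $\Sigma=\sigma^2I$. Then $\Delta(\Sigma)=\sigma^2$. By Theorem 2.1, the infimum of the $d$-admissible values of $\sigma^2$ lies between $\lfloor d/2\rfloor/(2\pi^2e)$ and $Cd$. So the linear growth in part (i) is optimal in every dimension. This case can also be handled by products of one-dimensional distributions.

Now let $Q$ be any positive definite integer matrix. Each $\det(W^TQW)$ is a positive integer, so $\Delta(Q)\ge1$. Hence $Cd\,Q$ is $d$-admissible on $\mathbb Z^n$, however small the least eigenvalue of $Q$ may be.

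For the same reason, $Cd\,I$ is $d$-admissible on every lattice whose dual is integral. In particular, every unimodular lattice, in every dimension, carries a positive cubature rule of degree $d$ for each Gaussian $N(\bar x,Cd\,I)$.

### 3.2. General lattices and unitarily invariant norms.

A lattice is *stable* if it has determinant one and no sublattice of smaller determinant. The canonical filtration [8], [17] of $\Omega^*$ is a chain of primitive sublattices $0=M_0\subset\dots\subset M_q=\Omega^*$. The projection of $M_i$ orthogonal to $M_{i-1}$ is $s_i$ times a stable lattice, where $s_1<\dots<s_q$. Let $P_i$ be the orthogonal projection onto its span, and set

$$\Sigma_\Omega=\sum_is_i^{-2}P_i.$$

The next result is an approximate counterpart, on every lattice, of the simultaneous minimizer in [19, Corollary 3.3].

**COROLLARY 3.1 (one covariance for all norms).** *The matrix $Cd\,\Sigma_\Omega$ is $d$-admissible. Every $d$-admissible $\Sigma$ satisfies $\rho(\Sigma)\ge\rho(\Sigma_\Omega)/(2\pi e)$ for every unitarily invariant norm $\rho$.*

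*Proof.* The map $\Sigma_\Omega^{1/2}$ makes every quotient of the filtration stable. The determinant of a sublattice is at least the product of the determinants of the sublattices that it induces in these quotients. So $\Delta(\Sigma_\Omega)\ge1$, and Theorem 2.1(i) applies.

Let $\lambda_l$ and $\mu_l$ be the eigenvalues of $\Sigma$ and $\Sigma_\Omega$ in decreasing order. If $W$ is a basis of $M_i$ and $k$ is its rank, then

$$(2\pi e)^{-k}\le\det(W^T\Sigma W)\le\det(M_i)^2\prod_{l\le k}\lambda_l=\prod_{l\le k}\frac{\lambda_l}{\mu_l}.$$

Thus $\sum_{l\le k}\log(2\pi e\lambda_l)\ge\sum_{l\le k}\log\mu_l$ at these ranks. The left side is concave in $k$ and the right side is affine between consecutive ranks, so the inequality holds for all $k$. Weak log-majorization implies the inequality for every unitarily invariant norm [1]. ∎

### 3.3. Closures with nonzero cumulants.

Higher order closures keep some cumulants beyond the covariance and set the rest to zero.

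**COROLLARY 3.2 (small prescribed cumulants).** *Let $\kappa_3,\dots,\kappa_d$ be real symmetric tensors of orders $3,\dots,d$, and put $\hat\kappa_k=(\Sigma^{-1/2})^{\otimes k}\kappa_k$. Suppose that*

$$\Delta(\Sigma)\ge2Cd,\qquad\sum_{k=3}^d\frac{(2d^3)^{k/2}}{k!}|\hat\kappa_k|_\flat\le\frac18.$$

*Then, for every mean, some distribution on $\Omega$ has that mean, covariance $\Sigma$, and cumulants $\kappa_3,\dots,\kappa_d$.*

*Proof.* Apply Lemma 2.7 with $K_2=0$ and $K_k=2^{k/2}\hat\kappa_k/k!$ for $k\ge3$. Multiply the resulting vector by $(\Sigma/2)^{1/2}$ and translate it to the required mean. Then apply Corollary 2.2 with $\Sigma/2$. ∎

### 3.4. Reaction networks and bounded state spaces.

The states allowed by the stoichiometry of a reaction network form a translate of a lattice, cut by nonnegativity constraints. Conservation laws are handled by working in the affine span of that lattice. Inequality constraints are handled as follows.

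**COROLLARY 3.3 (polyhedral constraints).** *Let $\mathcal P=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le q\}$, with each $a_i\ne0$, and let $D\ge4d$ be even. Suppose that $\Delta(\Sigma)\ge CD$ and*

$$b_i-\langle a_i,\bar x\rangle\ge3\sqrt D\,q^{1/D}(a_i^T\Sigma a_i)^{1/2}\qquad\text{for all }i.$$

*Then some distribution on $\Omega\cap\mathcal P$ has the moments of $N(\bar x,\Sigma)$ through order $d$.*

*Proof.* Let $X\in\Omega$ have the Gaussian moments through order $D$. Markov's inequality for the $D$th moments gives $\Pr(X\notin\mathcal P)\le3^{-D}\le81^{-d}$.

If the conclusion fails, separation from $\mathcal M(\Omega\cap\mathcal P)$ gives a nonzero polynomial $P$ of degree at most $d$ that is nonnegative on $\Omega\cap\mathcal P$ and has $\mathbb EP(X)\le0$. Normalize it so that $\mathbb EP(X)^2=1$. The moments of $X$ through order $4d$ are Gaussian, so hypercontractivity [12] gives $\mathbb EP(X)^4\le9^d$. Hölder's inequality then gives $\mathbb E|P(X)|\ge3^{-d}$. Therefore

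$$\mathbb EP(X)\ge\mathbb E|P(X)|-2\Pr(X\notin\mathcal P)^{1/2}\ge3^{-d}-2\cdot9^{-d}>0,$$

a contradiction. ∎

## 4. Discussion.

Theorem 2.1 shows that, at any fixed order, the cost of discreteness in a Gaussian closure is governed by determinants and does not grow with the number of species. The restriction to finite order is essential. The characteristic function of $\nu$ has zeros, so no independent noise can turn a sample from $\nu$ into an exact Gaussian.

Three questions remain. First, for an individual lattice our necessary and sufficient conditions can differ by a factor of order $d$. We have not determined the threshold uniformly in both the lattice and the order. Second, we have treated all means together, and a particular mean may allow a smaller covariance. Third, the proof establishes existence only. An efficient sampler would be needed to use these distributions inside a simulation.

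## Appendix A. Polynomial transformations of a Gaussian.

We prove Lemma 2.7 with a multivariate Cornish–Fisher transformation [4]. By translation we may take $K_1=0$. For real symmetric tensors $T=(T_2,\dots,T_d)$, put $|T|=\sum_kr^k|T_k|_\flat$, where $r=d^{3/2}$, and let

$$X=G+\sum_{k=2}^dT_k\big[:\!G^{\otimes(k-1)}\!:\big].$$

Here $k-1$ indices of $T_k$ are contracted with the Wick power of $G$. The vector $X$ has mean zero.

By the diagram formula for Wick products [12], the cumulant tensor $\kappa_m(X)$ is a sum over connected diagrams with $m$ labeled vertices. Each vertex carries either $I$ or some $T_k$, and has exactly one free index. All other indices are contracted in pairs, and no pair lies within a single vertex.

We claim that the $\flat$-norm of a diagram is at most the product of the $\flat$-norms of its vertices. The argument follows the input-output method of Mingo and Speicher [15]. A flattening divides the vertices into nonempty sets of inputs and outputs. List the inputs by decreasing graph distance to the set of outputs. Then list the outputs by increasing distance to the set of inputs. By connectedness, each input has a later neighbor and each output has an earlier neighbor.

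Orient the edges along the list. Counting its free index, every vertex then has at least one incoming and one outgoing index. The flattened diagram is a composition of flattenings of its vertices, each tensored with an identity. This proves the claim.

Diagrams with no $T$-vertex contribute only the covariance $I$. Diagrams with exactly one $T$-vertex contribute $T_m$ to $\kappa_m/m!$. Let $R_m(T)$ be the contribution of all other diagrams to $\kappa_m/m!$, for $2\le m\le d$.

Consider a diagram with $T$-vertices of orders $k_1,\dots,k_j$, where $2\le j\le d$. They have $h=\sum_i(k_i-1)\le jd$ contracted indices. Suppose $2p$ of these are paired with each other. The rest are attached to $I$-vertices, and every $I$-vertex arises this way. So $m=\sum_ik_i-2p$, and the number of such diagrams is at most

$$\binom mj(m-j)!\,\frac{(h^2/2)^p}{p!}.$$

Since $h^2/(2r^2)\le j/2$, summing over $p$ and over the orders gives

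$$|R(T)|\le\sum_{j\ge2}\frac{(\sqrt e\,|T|)^j}{j!}.$$

This is less than $1/8$ when $|T|\le1/4$. Hence $T\mapsto K-R(T)$ is a continuous map of the ball $|T|\le1/4$ into itself. At a fixed point, which exists by Brouwer's theorem, $X$ has the required cumulants. ∎

## Appendix B. Conditional averages of fields.

We prove Lemma 2.8. Use orthogonal coordinates $y=(s,w)$, and let $\mathbb E$ denote expectation given $s$. By the Brascamp–Lieb inequality,

$$\mathbb E|f-\mathbb Ef|^2\le2\,\mathbb E|\nabla_wf|^2. \tag{B.1}$$

Put $\varepsilon=\|A\|\le1/20$ and $\bar A=\log\mathbb Ee^A$, and write

$$u=e^{A-\bar A}=\sum_{a=0}^d\langle u_a,\zeta^{\otimes a}\rangle$$

with symmetric coefficients. Then $u_0=1$, and $\mathbb Eu_a=0$ for $a\ge1$. All coefficients grow at most polynomially, and the conditional law has Gaussian tails. This justifies the differentiations under the integral below and shows that $\bar A$ is continuously differentiable.

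*The coefficients of $u$.* Let $m_a$ be the supremum of $(\mathbb E|\langle u_a,\alpha\rangle|^2)^{1/2}$ over $s$ and over tensors $\alpha$ of Euclidean norm one. If $\alpha$ has order at least $a$, let $u_a\cdot\alpha$ denote contraction over $a$ indices. Summing over the remaining indices gives

$$\mathbb E|u_a\cdot\alpha|^2\le m_a^2|\alpha|^2. \tag{B.2}$$

Since $\nabla_wu=u\nabla_wA$, every symmetric $\alpha$ of order $a$ satisfies

$$|\nabla_w\langle u_a,\alpha\rangle|\le\sum_{k=1}^a\ell(A_k)\,|u_{a-k}\cdot\alpha|.$$

By (B.1) and (B.2), $m_a\le\sqrt2\sum_{k=1}^a\ell(A_k)m_{a-k}$ for $a\ge1$. So $m=\sum_{a=1}^dm_a$ is finite and satisfies $m\le\sqrt2\,\varepsilon(1+m)$. Hence $m<0.08$.

*Flattenings.* Consider polynomials in $(\zeta,\zeta')$ modulo total degree above $d$. Represent the part of bidegree $(a,b)$ by its $n^a\times n^b$ matrix, symmetric in the row indices and in the column indices. Let $[\,\cdot\,]$ be the sum over $(a,b)$ of the suprema of the operator norms of these matrices. This norm is submultiplicative, because multiplication is a tensor product followed by orthogonal projections.

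Define $\delta A=A(\zeta+\zeta')-A(\zeta)-A(\zeta')$. Then $[\delta A]$ is exactly the flattening part of (2.3), and

$$e^{\delta\bar A}=\mathbb E\big[u(\zeta)\,u(\zeta')\,e^{\delta A}\big].$$

Let $H(y)$ be one of the matrices of $e^{\delta A}$. For unit tensors $\alpha$ and $\beta$ of the appropriate orders, (B.2) gives

$$\big|\mathbb E\,(u_a\cdot\alpha)^TH\,(u_b\cdot\beta)\big|\le m_am_b\sup_y\|H(y)\|_{\mathrm{op}}.$$

Summing over all terms except the constant one,

$$[e^{\delta\bar A}-1]\le(1+m)^2e^\varepsilon-1<\tfrac14.$$

The logarithmic series now gives $[\delta\bar A]\le-\log(3/4)<1/2$.

*Jacobians.* Let $h$ be a unit direction in $s$, possibly complex. Then

$$\partial_h\bar A=\mathbb E[u\,\partial_hA]-\mathbb E\big[(u-1)(\partial_hU-\mathbb E\,\partial_hU)\big].$$

By (B.2), the tensor $\mathbb E[u_a\otimes\partial_hA_k]$ has Euclidean norm at most $m_a\ell(A_k)$. By (B.1) and $\nabla^2U\preceq I$, the variance of $\partial_hU$ is at most $2$. Therefore

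$$\sum_k\ell(\bar A_k)\le(1+m)\varepsilon+\sqrt2\,m<\tfrac12.$$

Together the two bounds give $\|\bar A\|\le1$. ∎

## REFERENCES

[1] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[2] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

[3] P. J. Burke, *The output of a queuing system*, Oper. Res., 4 (1956), pp. 699–704.

[4] E. A. Cornish and R. A. Fisher, *Moments and cumulants in the specification of distributions*, Rev. Inst. Internat. Statist., 5 (1938), pp. 307–320.

[5] D. Dadush and O. Regev, *Towards strong reverse Minkowski-type inequalities for lattices*, in Proceedings of FOCS, IEEE, 2016; arXiv:1606.06913.

[6] R. Erdahl, *A cone of inhomogeneous second-order polynomials*, Discrete Comput. Geom., 8 (1992), pp. 387–416.

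[7] I. J. Good, *A new formula for cumulants*, Math. Proc. Cambridge Philos. Soc., 78 (1975), pp. 333–337.

[8] D. R. Grayson, *Reduction theory using semistability*, Comment. Math. Helv., 59 (1984), pp. 600–634.

[9] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948), pp. 293–325.

[10] M. Infusino, T. Kuna, J. L. Lebowitz, and E. R. Speer, *The truncated moment problem on $\mathbb N_0$*, J. Math. Anal. Appl., 452 (2017), pp. 443–468.

[11] M. Infusino and L. Onnis, *The truncated $\mathbb Z$-moment problem*, preprint, arXiv:2611.34748, 2026.

[12] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, UK, 1997.

[13] B. Letwin, V. Reis, and T. Rothvoss, *Strongly log-concave measures and lattices*, preprint, arXiv:2610.29238, 2026.

[14] D. Micciancio and O. Regev, *Worst-case to average-case reductions based on Gaussian measures*, SIAM J. Comput., 37 (2007), pp. 267–302.

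[15] J. A. Mingo and R. Speicher, *Sharp bounds for sums associated to graphs of matrices*, J. Funct. Anal., 262 (2012), pp. 2272–2288.

[16] N. O'Connell and M. Yor, *Brownian analogues of Burke's theorem*, Stochastic Process. Appl., 96 (2001), pp. 285–304.

[17] O. Regev and N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math. (2), 199 (2024), pp. 1–49.

[18] D. Schnoerr, G. Sanguinetti, and R. Grima, *Validity conditions for moment closure approximations in stochastic chemical kinetics*, J. Chem. Phys., 141 (2014), 084103.

[19] A. Strang, *Solutions to the minimum variance problem using Delaunay triangulation*, SIAM J. Discrete Math., 34 (2020), pp. 2510–2531.

[20] G. Strang and G. Fix, *A Fourier analysis of the finite element variational method*, in Constructive Aspects of Functional Analysis, Edizioni Cremonese, Rome, 1973, pp. 793–840.

[21] P. Whittle, *On the use of the normal approximation in the treatment of stochastic processes*, J. Roy. Statist. Soc. Ser. B, 19 (1957), pp. 268–281.
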